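# The Critical Step Size of Gradient Tracking in High Dimensional Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the step size of gradient tracking can be when updates are made in the dual space of a $p$-norm mirror map, as in the DFedDA-GT algorithm of Liang, Peng and Zhang. With $K$ local steps, smoothness $L$ and spectral gap $\gamma$, their analysis requires a step of order $\gamma^2/(KL)$. For positive semidefinite gossip matrices, we show that the Euclidean algorithm converges with step $1/L$, whatever $K$ and $\gamma$ are. For every even $p\ge4$, in contrast, the worst-case critical step is $\gamma/(KL)$, up to factors of $p$ and of the logarithm of the number of clients. Below this threshold we prove a rate that is nearly linear in the mixing time, improving the known quadratic dependence. Above it, the algorithm diverges geometrically on a noiseless least-squares problem whose clients share a minimizer. This happens on rings, tori and hypercubes, and with a central server. Finally, every exact linear time-invariant tracking scheme in the dual space becomes unstable once its local runs are long enough.

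## 1 Introduction

Federated methods try to save communication by letting each client take many steps on its own. When the clients' objectives differ, these steps drift apart. Gradient tracking removes the drift by adding a correction to each local gradient (Di Lorenzo and Scutari, 2016; Nedić et al., 2017; Karimireddy et al., 2020).

In Euclidean space the correction is very robust. It allows **step sizes independent of the network** (Li et al., 2019; Xu et al., 2021), and **long local runs** with such steps can reduce the number of rounds (Mishchenko et al., 2022).

High dimensional sparse problems call for a different geometry. Dual averaging with a $p$-norm mirror map, $p\approx2\log d$, has only logarithmic dependence on the dimension $d$, and it can be distributed by averaging dual vectors (Duchi et al., 2012; Yuan et al., 2021). Liang, Peng and Zhang (2023) added gradient tracking to this scheme. They proved convergence for steps $\eta\lesssim1/(\tau^2KL)$, where $\tau$ is a mixing time, and observed that their dependence on $\tau$ agrees with the Euclidean analysis of Liu et al. (2023).

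With so small a step, a whole round moves no further than one short gradient step. The agreement with the Euclidean analysis suggests that the restriction might be an artifact in both geometries. We therefore ask:

***Does gradient tracking tolerate the same step sizes under a mirror map as it does in Euclidean space?***

### 1.1 Contribution

The answer is no.

1. For $p=2$, the algorithm converges for every $\eta\le1/L$ and every $K$ (Theorem 4.1).
2. For every $p\ge2$, a step of order $1/(\tau KL\log^2M)$ suffices with $M$ clients. The leading noise term also gains a linear speedup in $M$ (Theorem 4.2).
3. Our main result is the converse. For even $p\ge4$, a single least-squares problem makes the algorithm diverge for all $K$ and $\eta\le1/L$ with $K\eta L\gtrsim p\gamma$ (Theorem 4.3). No other exact linear time-invariant tracker is stable for long local runs (Theorem 6.1).

| Result | Mirror map | Step size | Rounds with the best tuning |
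|---|---|---|---|
| Liang et al. (2023) | $p=2\log d$ | $1/(\tau^2KL)$ suffices | $O(\tau^2LB/\varepsilon)$ |
| Theorem 4.1 | $p=2$ | $1/L$ suffices | $O(\gamma^{-1}\sqrt{LB/\varepsilon})$ |
| Theorem 4.2 | $p\ge2$ | $1/(\tau KL\log^2M)$ suffices | $O(\tau\log^2M\cdot LB/\varepsilon)$ |
| Theorem 4.3 | even $p\ge4$ | $O(p\gamma/(KL))$ is necessary | $\Omega(LB/(p\gamma\varepsilon))$ |

*Table 1. Step sizes up to constants, and rounds to accuracy $\varepsilon$ in the setting of Corollary 4.4. Here $B$ bounds the initial Bregman distance, and $\tau\lesssim\gamma^{-1}\log M$.*

## 2 Problem Formulation

There are $M\ge2$ clients with objectives $f_m:\mathbb R^d\to\mathbb R$. They minimize $f=\frac1M\sum_mf_m$, which has a minimizer $w^*$.

**Notation.** Let $2\le p<\infty$ and $1/p+1/q=1$. Put $J=\frac1M\mathbf1\mathbf1^\top$. For a symmetric matrix $Q$, let $|Q|$ be its largest absolute row sum. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We identify $\mathbb C$ with $\mathbb R^2$.

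### 2.1 Basic Assumptions

**Assumption 1 (Convexity and smoothness).** Each $f_m$ is convex, and $\|\nabla f_m(w)-\nabla f_m(v)\|_p\le L\|w-v\|_q$.

For $p\ge2\ln d$, this is equivalent to the $\ell_1$-smoothness used by Liang et al., up to a factor $e$ in $L$.

**Assumption 2 (Noise).** Conditionally on all earlier oracle calls, each coordinate of each gradient error is centered and $\sigma$-sub-Gaussian. We put $\nu^2=pd^{2/p}\sigma^2$.

**Assumption 3 (Gossip).** The matrix $U\in\mathbb R^{M\times M}$ is symmetric, entrywise nonnegative, stochastic and positive semidefinite. Its second largest eigenvalue is $1-\gamma<1$.

Semidefiniteness can always be arranged by passing to $(I+U)/2$. Write $\Delta=I-U$. Let $\tau$ be the least positive integer with $\sqrt M(1-\gamma)^\tau\le\frac12$, which is the mixing time of Liang et al. rounded up.

**Definition 1.** The matrix $U$ is *balanced* if its eigenvalue $1-\gamma$ has a complex eigenvector whose entries all have modulus one.

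Every translation-invariant gossip matrix on a finite abelian group is balanced, because the characters form an eigenbasis. This includes rings, tori, hypercubes and the server model $U=J$.

### 2.2 Mirror Map

We use $h(w)=\frac1{2(q-1)}\|w\|_q^2$ and $h^*(z)=\frac1{2(p-1)}\|z\|_p^2$. The function $h$ is $1$-strongly convex for $\|\cdot\|_q$, and $h^*$ is $1$-smooth for $\|\cdot\|_p$ (Liang et al., 2023, Lemma 2.1). For a starting point $w_0$, put
$$B_0=h(w^*)-h(w_0)-\langle\nabla h(w_0),w^*-w_0\rangle .$$

## 3 Algorithm

We study DFedDA-GT with server step one, as in the convergence theorem of Liang et al. Put $\alpha=K\eta$. All clients start at $z_{0,0}^m=\nabla h(w_0)$. In round $r$, client $m$ performs
$$w_{r,k}^m=\nabla h^*(z_{r,k}^m),\qquad z_{r,k+1}^m=z_{r,k}^m-\eta(g_{r,k}^m+c_r^m),\qquad 0\le k<K, \tag{1}$$
where $g_{r,k}^m$ is a stochastic gradient of $f_m$ at $w_{r,k}^m$. With the clients' vectors as matrix columns, the communication step is
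$$Z_{r+1,0}=Z_{r,K}U,\qquad \alpha C_{r+1}=\alpha C_r+(Z_{r,K}-Z_{r,0})\Delta . \tag{2}$$
The outputs and their error are
$$\hat w_R^m=\frac1R\sum_{r=1}^Rw_{r,0}^m,\qquad \mathrm{Err}_R=\frac1M\sum_m\mathbb E\big[f(\hat w_R^m)-f(w^*)\big].$$

The initial trackers must sum to zero. If $G$ is the matrix of gradients at $w_0$, the three *standard starts* are $C_0=0$, the choice $C_0=-G\Delta$ of Liang et al., and the matched start $C_0=-G(I-J)$. The initial tracker error is
$$\mathcal E_0=\frac1M\sum_m\mathbb E\|c_0^m+\nabla f_m(w^*)\|_p^2 .$$
With exact gradients and the matched start, $\mathcal E_0\le8L^2B_0$, regardless of heterogeneity.

## 4 Convergence and Divergence under Convexity

### 4.1 Convergence Results

**Theorem 4.1 (Euclidean map).** *Suppose Assumptions 1 and 3 hold, $p=2$, and gradients are exact. For every $K\ge1$ and $\eta\le1/L$,*
$$\mathrm{Err}_R\le\Big(2B_0+\frac{\alpha^2\mathcal E_0}{\gamma^2}\Big)\Big(\frac1{\alpha R}+\frac{8L}{\gamma^2R^2}\Big).$$

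For general $p$, the network enters through
$$\tau_\star=\sum_{t\ge0}\big(|U^t-J|+(t+1)|\Delta U^t|\big).$$
Lemma 5.1 shows that $\tau_\star\lesssim\tau\min\{\tau,\log^2M\}$.

**Theorem 4.2 (Sufficient step size).** *Suppose Assumptions 1–3 hold. There is an absolute constant $\kappa_1>0$ such that, if $K\eta L\le\kappa_1/\tau_\star$, then*
$$\mathrm{Err}_R\lesssim\frac{B_0}{\alpha R}+\frac{\alpha\nu^2}{MK}+L\alpha^2\tau_\star^2\Big(\frac{\nu^2}K+\frac{\tau_\star\mathcal E_0}R\Big).$$
*For $B_0>0$, a suitable choice of $\eta$ gives*
$$\mathrm{Err}_R\lesssim\frac{\tau_\star(LB_0+\mathcal E_0/L)}R+\nu\sqrt{\frac{B_0}{MKR}}+\Big(\frac{\tau_\star^2L\nu^2B_0^2}{KR^2}\Big)^{1/3}.$$

### 4.2 Divergence above the Threshold

**Theorem 4.3 (Necessary step size).** *There are absolute constants $\kappa_2,\kappa_3>0$ with the following property. Let $p\ge4$ be even, $d\ge(p+1)^2$, and let $U$ be balanced and satisfy Assumption 3. Then there are a point $w_0$ and objectives*
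$$f_m(w)=\tfrac L8\|A_m^\top w\|_2^2,\qquad A_m\in\mathbb R^{d\times2},$$
*satisfying Assumption 1, such that whenever*
$$\eta L\le1\qquad\text{and}\qquad K\eta L\ge\kappa_2\,p\,\gamma,$$
*the algorithm with exact gradients and any standard start satisfies*
$$\limsup_{R\to\infty}\mathrm{Err}_R^{1/R}\ge1+\kappa_3\gamma .$$

The hypotheses allow $p=2\lceil\ln d\rceil$ for all large $d$. They also allow the pair $p=12$, $d=1024$ used in the experiments of Liang et al.

**Remark 1.** All clients are minimized at $0$, so the start $C_0=0$ is already the optimal tracker. If tracking is switched off, the iterates stay bounded, since neither a local step nor a gossip step increases $\sum_mh^*(z^m)$. The divergence is therefore caused by the correction itself.

To compare round complexities, consider problems with exact gradients, a minimizer $w^*$ shared by all clients, $B_0\le B$ and $C_0=0$. Let $R_p(\varepsilon)$ be the least $R$ for which some $K$ and some $\eta\le1/L$ guarantee $\mathrm{Err}_{R'}\le\varepsilon$ for all $R'\ge R$ on all these problems.

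**Corollary 4.4.** *Let $p,d,U$ be as in Theorem 4.3, and let $\varepsilon$ be at most a small constant times $LB/p$. Then*
$$R_2(\varepsilon)\lesssim\frac1\gamma\sqrt{\frac{LB}\varepsilon},\qquad\text{whereas}\qquad\frac{LB}{p\gamma\varepsilon}\lesssim R_p(\varepsilon)\lesssim\frac{LB\log^3M}{\gamma\varepsilon}.$$

On this class, local steps accelerate the Euclidean algorithm, and no tuning recovers that acceleration under the mirror map.

### 4.3 Comparison with Related Convergence Results

Liang et al. state the rate $\tau^2Lh(w^*)/R+\tau\sigma\log^2d\,\sqrt{h(w^*)/(KR)}$. Their proof absorbs the initial tracker error into its constants, while we display it as $\mathcal E_0$. For semidefinite $U$, Theorem 4.2 replaces $\tau^2$ by $\tau_\star$. In the leading noise term, with $p=2\ln d$, it replaces $\tau\log^2d$ by $\sqrt{\log d/M}$. Theorem 4.3 shows that the remaining factors $K$ and $1/\gamma$ in the step size cannot be removed.

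## 5 An Overview of the Proof Procedure

This section states the main lemmas. All proofs are in the appendices.

### 5.1 Bound for the Deviation

For $p=2$, the tracker and the iterates exchange a quadratic energy exactly, and local steps only dissipate it. For $p>2$ we instead solve the linear recursion (2) explicitly. The deviation from consensus is a convolution of past gradients with the kernel $U^{t+1}-J-t\Delta U^t$. Bounding $|\Delta U^t|$ by the distance to stationarity gives total mass $\tau^2$. The saving comes from the fact that $\Delta U^t$ is a time derivative and decays like $1/t$.

**Lemma 5.1.** *Under Assumption 3, $1\le\tau_\star\lesssim\tau\min\{\tau,\log^2M\}$.*

### 5.2 Reduction to Two Complex Numbers

From now on, $p,d,U$ are as in Theorem 4.3. Let $t=\cos\varphi$ with $\varphi$ uniform on the circle, and write $\|Y\|_{L_p}=(\mathbb E|Y|^p)^{1/p}$.

**Lemma 5.2.** *There are injective real-linear maps $\iota_m:\mathbb C^2\to\mathbb R^d$ such that*
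$$\|\iota_m(u,v)\|_p=\|u+vt\|_{L_p},\qquad \sum_jU_{jm}\iota_j(u,v)=\iota_m(u,(1-\gamma)v),\qquad \frac1M\sum_j\iota_j(u,v)=\iota_m(u,0).$$

For a complex number $a$ to be chosen, define
$$[\xi,\zeta]_m=\iota_m(\xi+a\zeta,\zeta),\qquad A_m\zeta=[0,\zeta]_m,\qquad \Phi(\xi,\zeta)=h^*([\xi,\zeta]_m)=\frac{\|\xi+\zeta(a+t)\|_{L_p}^2}{2(p-1)} .$$
These $A_m$ define the objectives in Theorem 4.3. A local gradient step on $f_m$ is then a gradient step on $\Phi(\xi,\cdot)$. Although $\Phi$ is not quadratic, its minimizer in $\zeta$ is exactly linear in $\xi$, by complex homogeneity.

**Lemma 5.3.** *There is an absolute constant $\delta_0>0$ such that, for each $0<\delta\le\delta_0$, one can choose $a,\varrho\in\mathbb C$ with $\delta/2\le|a|\le\frac15$ and $|\varrho|\le1$ so that:*

1. *$\Phi(\xi,\cdot)$ is $4$-smooth and $\frac1{15p}$-strongly convex, with minimizer $\varrho\xi$;*
2. *$\theta:=-a\varrho$ satisfies $\delta^2/2\le|\theta|\le3\delta^2$ and $\pi/8\le\arg\theta\le\pi/3$.*

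**Lemma 5.4.** *Let $\eta L\le1$ and $\Gamma=K\eta L/(60p)$. If client $m$ starts a round at $[\xi,\zeta]_m$ with $\alpha c^m=[\xi',\zeta']_m$, then it ends at $[\xi-\xi',\zeta_K]_m$. Here $\zeta_K$ does not depend on $m$, and*
$$(1+\Gamma)\,|\zeta_K-\varrho(\xi-\xi')|\le|\zeta-\varrho\xi|+2|\zeta'-\varrho\xi'| .$$

### 5.3 The Role Played by the Tracker

When $\Gamma\gg\gamma$, the iterates stay close to the line $\zeta=\varrho\xi$. On that line the algorithm is a linear oscillator, and the tracker plays the role of the velocity. Its multipliers are $1+\gamma s$, where
$$s^2+2\theta s+\theta=0 . \tag{3}$$
In Euclidean geometry $\theta$ is real and positive, so the oscillation has frequency about $\sqrt\theta$ and the much smaller damping $\theta$. The mirror map rotates $\theta$ off the real axis. One root $s\approx\pm\mathrm i\sqrt\theta$ then has a positive real part of order $|\theta|^{1/2}$, which exceeds the damping.

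## 6 Instability of General Linear Tracking Schemes

The mechanism uses little about the update (2). A *linear tracking scheme* stores matrices $S_r^1,\dots,S_r^n\in\mathbb R^{d\times M}$. It sets
$$Z_{r,0}=\sum_iS_r^i\,\mathsf p_i(U),\qquad \alpha C_r=\sum_iS_r^i\,\mathsf q_i(U),$$
runs the local steps (1), and updates
$$S_{r+1}^i=\sum_jS_r^j\,\mathsf a_{ij}(U)+Z_{r,K}\,\mathsf b_i(U).$$
The coefficients are real polynomials that do not depend on $K$ or $\eta$. Dual momentum and repeated gossip are allowed.

On the eigenspace of $U$ for $\lambda$, the transfer function from $Z_{r,K}$ to $Z_{r,0}-\alpha C_r$ is the rational function
$$T_\lambda(\omega)=(\mathsf p(\lambda)-\mathsf q(\lambda))^\top(\omega I-\mathsf a(\lambda))^{-1}\mathsf b(\lambda).$$
We call the scheme *exact* if $T_1(1)=1$ and $T_\lambda$ has a pole at $1$ for every eigenvalue $\lambda\ne1$. In a steady state, the first condition makes the mean gradient vanish, and the second makes the clients agree.

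DFedDA-GT is exact, with $T_\lambda=\frac{\lambda^2}\omega-\frac{(1-\lambda)^2}{\omega-1}$. So is the exact-diffusion rule $\alpha C_{r+1}=\alpha C_r+Z_{r,K}\Delta$, with $T_\lambda=\frac\lambda\omega-\frac{1-\lambda}{\omega-1}$.

**Theorem 6.1.** *Let $p,d,U$ be as in Theorem 4.3. For every exact linear tracking scheme, there are objectives of the form in that theorem and a number $\alpha_0$ with the following property. If $\eta L\le1$ and $K\eta L\ge\alpha_0$, then the state grows geometrically from some initial states arbitrarily close to the stationary state $0$.*

## 7 Related Work

The closest work is Liang et al. (2023), whose algorithm and setting we use. The descent step in our proof of Theorem 4.2 is the usual argument on the averaged dual iterate, which they also use.

For Euclidean tracking, Koloskova et al. (2021) improved the dependence on the spectral gap, and Alghunaim et al. (2026) study that dependence in the stochastic term. Network-independent steps are known for $K=1$ (Li et al., 2019; Xu et al., 2021) and for randomly skipped communication (Mishchenko et al., 2022; Guo et al., 2026). Theorem 4.1 adapts the primal–dual energy of this literature to a fixed number of local steps.

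Qiu et al. (2026) give conditions on the mirror map under which distributed mirror descent converges. Vansover-Hager et al. (2026) show that single-machine mirror descent can be exponentially sensitive to its initialization. Our instability is of another kind: the objective value diverges, and it does so only when tracking is switched on. We know of no earlier necessary step-size condition of this type.

Several tools are classical:

- The weakly damped Euclidean spiral is that of Douglas–Rachford splitting for two subspaces (Bauschke et al., 2014).
- Lemma 5.2 uses the cubature embedding of the plane into $\ell_p$ (Lyubich and Vaserstein, 1993).
- The description of distributed methods by transfer functions follows the control viewpoint of Van Scoy and Lessard (2022).
- The growth argument is Chetaev's method.

## 8 Conclusion and Future Work

Under the $p$-norm mirror map, gradient tracking needs a step that shrinks with both the number of local steps and the spectral gap. In Euclidean space it needs neither reduction. Our two thresholds differ by a factor $O(p\log^3M)$, and we have not optimized the constants. The divergence proof requires an even $p$ and a balanced network, so it does not cover the chain graph, and its objectives are not strongly convex. It remains open whether every non-quadratic mirror map in dimension at least two has the same instability.

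## Appendix A. Auxiliary Results

**Normalization.** Replace $f_m(w)$ by $f_m(w)-f_m(w^*)-\langle\nabla f_m(w^*),w-w^*\rangle$, and replace $c_r^m$ by $c_r^m+\nabla f_m(w^*)$. This changes neither the iterates nor the error. So we may assume $f_m\ge0=f_m(w^*)$. Smoothness then gives
$$\|\nabla f_m(w)\|_p^2\le2Lf_m(w),\qquad f_m(v)\le2f_m(w)+L\|v-w\|_q^2 . \tag{4}$$
For a matrix $X$ with columns $x^m$, put $\|X\|^2=\frac1M\sum_m\|x^m\|_p^2$. After normalization, $\mathcal E_0=\mathbb E\|C_0\|^2$ and $C_rJ=0$. The Schur test gives $\|XQ\|\le|Q|\,\|X\|$ for symmetric $Q$.

**Noise.** A $\sigma$-sub-Gaussian variable has $p$-th absolute moment at most $2(p/e)^{p/2}\sigma^p$. Each coordinate of a sum of $n$ gradient errors is $\sigma\sqrt n$-sub-Gaussian. By Jensen's inequality, such a sum has expected squared $p$-norm at most $n\nu^2$.

**Proof of Lemma 5.1.** The term $t=0$ gives $\tau_\star\ge1$. The sequence $|U^t-J|$ is submultiplicative and bounded by $2$, and $|U^\tau-J|\le\frac12$. Hence $|U^t-J|\le2\cdot2^{-\lfloor t/\tau\rfloor}$. Since $|\Delta U^t|\le2|U^t-J|$, we get $\tau_\star\lesssim\tau^2$.

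Now fix an index $i$ and $v\in\{\pm1\}^M$, and set $F(x)=e_i^\top(U+x\Delta)^{t+1}v$. For $x\in[0,1]$ the matrix $U+x\Delta$ is stochastic, so $|F(x)|\le1$. For complex $|x|\le1$ it is normal, with eigenvalues in the unit disc, so $|F(x)|\le\sqrt M$.

Thus every Taylor coefficient of $F$ has modulus at most $\sqrt M$. The Taylor polynomial of degree $n=\lceil\log_2\sqrt M\rceil$ is therefore bounded by $2$ on $[0,\frac12]$. Markov's inequality states that a polynomial of degree $n$ bounded by $b$ on an interval of length $l$ has derivative at most $2n^2b/l$ there. So $|F'(0)|\le8n^2$, which means
$$(t+1)|\Delta U^t|\le8n^2 .$$
Writing $\Delta U^t=\Delta U^{\lfloor t/2\rfloor}(U^{\lceil t/2\rceil}-J)$ gives $(t+1)|\Delta U^t|\le16n^2|U^{\lceil t/2\rceil}-J|$. Summing over $t$ yields $\tau_\star\lesssim n^2\tau$. ∎

## Appendix B. Proofs of Convergence

### B.1 Proof of Theorem 4.1

Translate so that $w^*=0$. Use the inner product $\langle X,Y\rangle=\frac1M\operatorname{tr}X^\top Y$, and write $\|X\|_Q^2=\langle XQ,X\rangle$ and $\mathbf f(X)=\frac1M\sum_mf_m(x^m)$. Put $X_r=Z_{r,K}$ and $X_{-1}=w_0\mathbf1^\top$, so that $Z_{r,0}=X_{r-1}U$.

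Client $m$ runs gradient descent on $F=f_m+\langle c_r^m,\cdot\rangle$, and $F(0)=0$. For $\eta\le1/L$, each step decreases $F$ and satisfies $2\eta F(x_{k+1})\le\|x_k\|_2^2-\|x_{k+1}\|_2^2$. Summing over steps and clients,
$$2\alpha\mathbf f(X_r)+2\langle\alpha C_r,X_r\rangle\le\|X_{r-1}\|_{U^2}^2-\|X_r\|^2 . \tag{5}$$
Let $Y_r=(\alpha C_r-Z_{r,0}\Delta)\Delta^+$, where $\Delta^+$ is the pseudoinverse. By (2),
$$\alpha C_r=Y_r\Delta+X_{r-1}U\Delta,\qquad Y_{r+1}=Y_r+X_r\Delta .$$
Since $U\Delta\succeq0$, it follows that
$$2\langle\alpha C_r,X_r\rangle\ge\|Y_{r+1}\|^2-\|Y_r\|^2-\|X_r\|_{\Delta^2}^2-\|X_{r-1}\|_{U\Delta}^2-\|X_r\|_{U\Delta}^2 .$$
Insert this in (5), and use $U^2+U\Delta=U=I-\Delta^2-U\Delta$. With $E_r=\|X_{r-1}\|_U^2+\|Y_r\|^2$, we obtain
$$2\alpha\mathbf f(X_r)\le E_r-E_{r+1},\qquad E_0\le2B_0+\alpha^2\mathcal E_0/\gamma^2 .$$

Let $\bar X=\frac1R\sum_{r=0}^{R-1}X_r$. Convexity gives $\mathbf f(\bar X)\le E_0/(2\alpha R)$. Also $R\bar X\Delta=Y_R-Y_0$, so $\|\bar X(I-J)\|^2\le4E_0/(\gamma R)^2$.

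The outputs are the columns of $\bar XU$. They have the same mean as the columns $\bar x^m$ of $\bar X$, and no larger variance. By (4),
$$\mathrm{Err}_R\le2\mathbf f(\bar X)+\frac L{M^2}\sum_{j,m}\|\hat w_R^j-\bar x^m\|_2^2\le\frac{E_0}{\alpha R}+\frac{8LE_0}{\gamma^2R^2}.\qquad∎$$

### B.2 Proof of Theorem 4.2

Let $\bar z_r$ be the mean of the $z_{r,0}^m$, and put $\bar w_r=\nabla h^*(\bar z_r)$. Let $G_r$ have columns $\frac1K\sum_kg_{r,k}^m$, and put $\tilde Z_r=Z_{r,0}(I-J)$. For a sequence of matrices, write $\|X\|_R^2=\sum_{r=0}^R\mathbb E\|X_r\|^2$. With sums over $0\le r\le R$ and $0\le k<K$, define
$$\mathsf F^2=\sum_r\mathbb Ef(\bar w_r),\qquad \mathsf N^2=\frac{(R+1)\nu^2}K,$$
$$\mathsf D^2=\frac1{MK}\sum_{r,m,k}\mathbb E\|z_{r,k}^m-\bar z_r\|_p^2,\qquad \mathsf G^2=\frac1{MK}\sum_{r,m,k}\mathbb E\|\nabla f_m(w_{r,k}^m)\|_p^2 .$$
By (4), smoothness and the noise bound,
$$\mathsf G\le\sqrt{2L}\,\mathsf F+L\mathsf D,\qquad \|G\|_R\le\mathsf G+\mathsf N . \tag{6}$$

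*Deviation.* Equation (2) reads $C_{r+1}=C_rU-G_r\Delta$ and $Z_{r+1,0}=(Z_{r,0}-\alpha G_r-\alpha C_r)U$. Its solution is
$$C_r=C_0(U^r-J)-\sum_{t<r}G_{r-1-t}\Delta U^t,$$
$$-\tilde Z_r/\alpha=rC_0(U^r-J)+\sum_{t<r}G_{r-1-t}\big(U^{t+1}-J-t\Delta U^t\big).$$
The sequence $|U^t-J|$ is nonincreasing with sum at most $\tau_\star$, so it is at most $\frac12$ at $t=\lceil2\tau_\star\rceil$. Submultiplicativity then gives $\sum_r(1+r)^2|U^r-J|^2\lesssim\tau_\star^3$.

From (1) we have $\mathsf D\le\|\tilde Z\|_R+\alpha(\mathsf G+\mathsf N+\|C\|_R)$. Young's convolution inequality therefore yields
$$\mathsf D+\|\tilde Z\|_R\lesssim\alpha\tau_\star\big(\mathsf G+\mathsf N+\sqrt{\tau_\star\mathcal E_0}\big).$$
Substitute (6). For small $\kappa_1$ the term $\alpha\tau_\star L\mathsf D$ can be absorbed, leaving
$$\mathsf D^2+\|\tilde Z\|_R^2\lesssim\alpha^2\tau_\star^2\big(L\mathsf F^2+\mathsf N^2+\tau_\star\mathcal E_0\big). \tag{7}$$

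*Descent.* The function $\mathcal B(z)=h^*(z)-\langle z,w^*\rangle+h(w^*)$ is nonnegative and $1$-smooth, and $\mathcal B(\bar z_0)=B_0$. If $\bar g_r$ is the mean column of $G_r$, then $\bar z_{r+1}=\bar z_r-\alpha\bar g_r$. Hence
$$\mathcal B(\bar z_{r+1})\le\mathcal B(\bar z_r)-\alpha\langle\bar g_r,\bar w_r-w^*\rangle+\tfrac{\alpha^2}2\|\bar g_r\|_p^2 .$$
The noise in the inner product has mean zero. Convexity and smoothness give $\langle\nabla f_m(w),\bar w_r-w^*\rangle\ge f_m(\bar w_r)-\frac L2\|w-\bar w_r\|_q^2$ for every $w$. Summing over rounds,
$$\mathsf F^2\le B_0/\alpha+\tfrac L2\mathsf D^2+\alpha\mathsf G^2+\alpha\mathsf N^2/M .$$
Using (6) and (7), and decreasing $\kappa_1$ to absorb the terms in $\mathsf F^2$, we get
$$\mathsf F^2+L\|\tilde Z\|_R^2\lesssim B_0/\alpha+\alpha\mathsf N^2/M+L\alpha^2\tau_\star^2(\mathsf N^2+\tau_\star\mathcal E_0).$$
Convexity and (4) give $R\,\mathrm{Err}_R\le2\mathsf F^2+L\|\tilde Z\|_R^2$, which proves the first bound. For the second, take
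$$\alpha=\min\Big\{\frac{\kappa_1}{L\tau_\star},\ \Big(\frac{B_0MK}{R\nu^2}\Big)^{1/2},\ \Big(\frac{B_0K}{RL\tau_\star^2\nu^2}\Big)^{1/3}\Big\}.\qquad∎$$

## Appendix C. Proofs of Divergence

### C.1 Proofs of the Reduction Lemmas

**Proof of Lemma 5.2.** Let $(e^{\mathrm i\varphi_m})_m$ be the eigenvector in Definition 1, and put $n=p+1$. Index $n^2$ of the coordinates by $(k,l)\in\mathbb Z_n^2$, and set the others to zero. Define
$$\iota_m(u,v)_{kl}=(n^2\,\mathbb Et^p)^{-1/p}\,\operatorname{Re}\Big[e^{2\pi\mathrm ik/n}\big(u+v\cos(\varphi_m+2\pi l/n)\big)\Big].$$
The average of a trigonometric polynomial of degree at most $p$ over $n$ equally spaced angles equals its mean on the circle. Since $p$ is even, we can apply this first in $k$ and then in $l$. This gives the norm identity, and hence injectivity.

For each $l$, the vector $(\cos(\varphi_m+2\pi l/n))_m$ lies in the eigenspace for $1-\gamma$, which is orthogonal to $\mathbf1$. This gives the other two identities. ∎

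**Proof of Lemma 5.3.** *Choice of $a$.* Put $b=1/(p-2)\in(0,\frac12]$, $\beta=\delta(b+\mathrm i)$ and $Y=1+\beta t$. Define
$$a=-\frac{\mathbb E[|Y|^{p-2}\bar Yt]}{\mathbb E[|Y|^{p-2}\bar Y]},\qquad \varrho=\frac\beta{1-a\beta}.$$
Let $W=(1+|\beta|^2t^2)^{(p-2)/2}$. Uniformly in $p$ and $t$,
$$|Y|^{p-2}=W\Big(1+\frac{2\delta bt}{1+|\beta|^2t^2}\Big)^{1/(2b)}=W\big(1+\delta t+O(\delta^2)\big).$$
The weight $W$ is even in $t$ and increasing in $|t|$, and $\mathbb Et^2=\frac12$. So $\mu:=\mathbb E[Wt^2]/\mathbb EW$ lies in $[\frac12,1]$. Odd terms have mean zero, and therefore
$$a=-\mu(\delta+\bar\beta)+O(\delta^2),\qquad \theta=-a\varrho=\mu\delta^2(1+b+b^2+\mathrm i)+O(\delta^3).$$
Since $1\le1+b+b^2\le\frac74$, all the stated bounds on $a,\varrho,\theta$ hold for small $\delta_0$.

*Curvature.* We have $\|A_m\zeta\|_p\le2|\zeta|$, so $\Phi(\xi,\cdot)$ is $4$-smooth. For strong convexity, it suffices by homogeneity to consider $X=u+vt$ with $\|X\|_{L_p}=1$. The second derivative of $\frac12\|\cdot\|_{L_p}^2$ at $X$ in direction $H$ is
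$$\mathbb E|X|^{p-2}|H|^2+(p-2)\Big(\mathbb E|X|^{p-4}(\operatorname{Re}\bar XH)^2-\big(\mathbb E|X|^{p-2}\operatorname{Re}\bar XH\big)^2\Big).$$
The large bracket is nonnegative by Cauchy–Schwarz.

For a unit direction in $\zeta$, we have $|H|^2=|a+t|^2\ge t^2/2-|a|^2$. The function $|X|^{p-2}$ is convex in $t$, so its even part is nondecreasing in $|t|$. Chebyshev's association inequality gives $\mathbb E|X|^{p-2}t^2\ge\frac12\mathbb E|X|^{p-2}$. Moreover,
$$\sup|X|^2\le3\big(|u|^2+|v|^2/2\big)=3\,\mathbb E|X|^2\le3,$$
so $\mathbb E|X|^{p-2}\ge\frac13$. The second derivative is thus at least $\frac13(\frac14-\frac1{25})\ge\frac1{15}$. Dividing by $p-1$ gives the claimed modulus.

*Minimizer.* We have $Y=(1-a\beta)+\beta(a+t)$, and $\mathbb E[|Y|^{p-2}\bar Y(a+t)]=0$ by the definition of $a$. So $\beta$ minimizes $\Phi(1-a\beta,\cdot)$. Since $\Phi(x\xi,x\zeta)=|x|^2\Phi(\xi,\zeta)$ for all $x\in\mathbb C$, the minimizer of $\Phi(\xi,\cdot)$ is $\varrho\xi$. ∎

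**Proof of Lemma 5.4.** At $z=[\xi_k,\zeta_k]_m$, the chain rule gives
$$\nabla f_m(\nabla h^*(z))=\tfrac L4A_mA_m^\top\nabla h^*(z)=\big[0,\tfrac L4\nabla_\zeta\Phi(\xi_k,\zeta_k)\big]_m . \tag{8}$$
So (1) becomes
$$\xi_{k+1}=\xi_k-\xi'/K,\qquad \zeta_{k+1}=\zeta_k-\tfrac{\eta L}4\nabla_\zeta\Phi(\xi_k,\zeta_k)-\zeta'/K,$$
which does not involve $m$. By Lemma 5.3, the gradient step shrinks the distance to $\varrho\xi_k$ by the factor $1-\Gamma/K$. Hence
$$|\zeta_{k+1}-\varrho\xi_{k+1}|\le(1-\Gamma/K)|\zeta_k-\varrho\xi_k|+|\zeta'-\varrho\xi'|/K .$$
Iterate, using $(1-\Gamma/K)^K\le\frac1{1+\Gamma}$ and $\frac1K\sum_{k<K}(1-\Gamma/K)^k\le\min\{1,1/\Gamma\}\le\frac2{1+\Gamma}$. ∎

### C.2 Proof of Theorem 4.3

**Step 1: the instance.** The roots of (3) are $s_\pm=\mp\mathrm i\sqrt\theta+O(\delta^2)$. By Lemma 5.3, the real and imaginary parts of $\sqrt\theta$ are both of order $\delta$. Fix $\delta$ to be a small enough absolute constant. Then $|s_\pm|\le1$, and there is an absolute $\kappa\in(0,1)$ such that, for all $\gamma\in(0,1]$,
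$$|1+\gamma s_+|\ge1+\kappa\gamma,\qquad |1+\gamma s_-|\le1-\kappa\gamma,\qquad |\operatorname{Im}s_+|\ge\kappa . \tag{9}$$
Note also that $|\theta|\le\frac15$.

Take the matrices $A_m$ of Section 5.2. Since $\|A_m\zeta\|_p\le2|\zeta|$, the objectives satisfy Assumption 1. Let $w_0=\nabla h^*([1,0]_m)$, which does not depend on $m$.

We have $\nabla_\zeta\Phi(1,0)=\bar a/(p-1)$. By (8) and Lemma 5.2, every standard start has the form $\alpha c_0^m=\iota_m(0,y_0)$, where $y_0$ is a real multiple of $\bar a$.

**Step 2: the reduced recursion.** Note that $\iota_m(0,y)=[-ay,y]_m$. By Lemmas 5.2 and 5.4, for all $r$ we can write
$$z_{r,0}^m=[\xi_r,\zeta_r]_m,\qquad z_{r,K}^m=[x_r,u_r]_m,\qquad \alpha c_r^m=\iota_m(0,y_r),$$
where
$$x_r=\xi_r+ay_r,\qquad \xi_{r+1}=x_r+\gamma au_r,\qquad \zeta_{r+1}=(1-\gamma)u_r,\qquad y_{r+1}=y_r+\gamma(u_r-\zeta_r).$$
Put $v_r=a(y_r/\gamma-\zeta_r)$. Then $ay_{r+1}=\gamma(v_r+au_r)$, and
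$$x_{r+1}=x_r+\gamma(v_r+2au_r),\qquad v_{r+1}=v_r+\gamma au_r . \tag{10}$$
Let $D_r=u_r-\varrho x_r$, so that $au_r=aD_r-\theta x_r$. Let $P_r^\pm=s_\pm x_r+v_r$. Equations (3) and (10) give
$$P_{r+1}^\pm=(1+\gamma s_\pm)P_r^\pm+\gamma(2s_\pm+1)aD_r,\qquad |(2s_\pm+1)a|\le1 . \tag{11}$$

**Step 3: the nonlinear error.** By (9), $|s_+-s_-|\ge2\kappa$. So $Q_r:=|P_r^+|+|P_r^-|$ is within absolute constant factors of $|x_r|+|v_r|$. Lemma 5.4 gives
$$(1+\Gamma)|D_r|\le|\zeta_r-\varrho\xi_r|+3|y_r| . \tag{12}$$
We also have $\zeta_{r+1}-\varrho\xi_{r+1}=D_r-\gamma(1-\theta)u_r$ and $y_{r+1}=\gamma(v_r/a+u_r)$. Hence, for an absolute $\Lambda\ge1$,
$$(1+\Gamma)|D_{r+1}|\le|D_r|+\Lambda\gamma(|D_r|+Q_r). \tag{13}$$
Initially, $v_0=ay_0/\gamma$ and $x_0=1+\gamma v_0$ are real, and $|x_0|+|v_0|\ge1$. By (12) and the last inequality in (9), we may enlarge $\Lambda$ so that
$$(1+\Gamma)|D_0|\le\Lambda Q_0,\qquad |P_0^+|\ge Q_0/\Lambda . \tag{14}$$

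**Step 4: growth.** Set $\epsilon_1=1/(4\Lambda)$ and $\epsilon_2=\kappa\epsilon_1/(2\Lambda)$, and define
$$\Xi_r=|P_r^+|-\epsilon_1|P_r^-|-\epsilon_2(1+\Gamma)|D_r| .$$
By (14), $\Xi_0>0$. By (9), (11) and (13),
$$\Xi_{r+1}-\Xi_r\ge\kappa\gamma\Big(|P_r^+|+\epsilon_1|P_r^-|-\frac{\epsilon_1}2Q_r\Big)+\big(\epsilon_2(\Gamma-\Lambda\gamma)-2\gamma\big)|D_r| .$$
Choose $\kappa_2=60(\Lambda+2/\epsilon_2)$. The hypothesis $K\eta L\ge\kappa_2p\gamma$ then makes the last term nonnegative. The first term is at least $\frac{\kappa\gamma}2|P_r^+|\ge\frac{\kappa\gamma}2\Xi_r$. Therefore
$$Q_r\ge\Xi_r\ge(1+\kappa\gamma/2)^r\,\Xi_0 . \tag{15}$$

**Step 5: the objective value.** In this step, constants may depend on the instance but not on $r$. Fix a client $m$. We claim that $Q_r$ is at most a constant times $\sum_{j=r}^{r+2}\|z_{j,0}^m\|_p$.

- If $\gamma<1$, then $(x_r,u_r)$ is a linear function of $z_{r+1,0}^m$, and (10) recovers $v_r$ from $x_r,x_{r+1},u_r$.
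- If $\gamma=1$, then $\zeta_r=0$, $v_r=x_r-\xi_r$ and $\xi_{r+1}=(1-\theta)x_r+aD_r$. Since $\Gamma\ge9$, inequality (12) gives $|aD_r|\le0.4|\xi_r|+0.3|x_r|$. Thus $|x_r|\le|\xi_r|+2|\xi_{r+1}|$.

This proves the claim.

Write $f(w)=\frac12\langle Hw,w\rangle$. The range of $H$ contains the range of every $A_j$, and so it also contains $[\xi,0]_m=\frac1M\sum_jA_j(\xi/a)$. It therefore contains each $z=z_{r,0}^m$. With $w=\nabla h^*(z)$,
$$\frac{\|z\|_p^2}{p-1}=\langle w,z\rangle\le\sqrt{2f(w)}\sqrt{\langle H^+z,z\rangle}.$$
So $f(w_{r,0}^m)$ is at least a positive constant times $\|z_{r,0}^m\|_p^2$.

Finally, $\sqrt f$ is a seminorm, and $w_{R,0}^m=R\hat w_R^m-(R-1)\hat w_{R-1}^m$. Together with (15), this gives
$$\limsup_{R\to\infty}f(\hat w_R^m)^{1/R}\ge(1+\kappa\gamma/2)^2\ge1+\kappa\gamma .$$
The theorem follows with $\kappa_3=\kappa$. ∎

### C.3 Proof of Corollary 4.4

In this class $\mathcal E_0=0$. The bound on $R_2$ follows from Theorem 4.1 with $\eta=1/L$ and $K\ge4LB/\varepsilon$. The upper bound on $R_p$ follows from Theorem 4.2 and Lemma 5.1.

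The dynamics in Theorem 4.3 are homogeneous, so $w_0$ can be rescaled to give $B_0=B$. Any pair $(K,\eta)$ that meets the guarantee therefore has $\alpha L\le\kappa_4(p-1)\gamma$, for an absolute $\kappa_4\ge1$.

Let $R=\max\{R_p(\varepsilon),\lceil1/\gamma\rceil\}$. Take $w_0=xe_1$ with $x>0$ and $(p-1)x^2/2=B$, and put $g=Lx/(2\kappa_4\gamma R)\le Lx/2$. Give every client the Huber function of the first coordinate with curvature $L$, slope $g$ and minimum at $0$.

The trackers stay zero, and each step decreases the first coordinate by at most $\eta g/(p-1)$. That coordinate therefore stays at least $x/2$ for $R$ rounds. Hence
$$\varepsilon\ge\mathrm{Err}_R\ge\frac{gx}4=\frac{LB}{4\kappa_4(p-1)\gamma R}.$$
In the stated range of $\varepsilon$, this forces $R>\lceil1/\gamma\rceil$. So $R=R_p(\varepsilon)$, and the lower bound follows. ∎

### C.4 Proof of Theorem 6.1

Put $\lambda=1-\gamma$. Use the objectives of Section 5.2, with $\delta$ to be chosen. Consider states in which $S^i$ has columns $\iota_m(u_i,v_i)$, with $(u,v)\in\mathbb C^{2n}$. By Lemma 5.4, the local steps end at $[x,\varrho x+D]_m$, where
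$$x=(\mathsf p(1)-\mathsf q(1))^\top u-a(\mathsf p(\lambda)-\mathsf q(\lambda))^\top v .$$
Here $|D|$ is at most $\|(u,v)\|/(1+\Gamma)$ times a constant depending on the scheme and on $\lambda$.

These states thus form an invariant subspace. On it, a round differs by a relative error of order $1/\Gamma$ from the linear map
$$\mathsf M(u,v)=\big(\mathsf a(1)u+(1-\theta)x\,\mathsf b(1),\ \ \mathsf a(\lambda)v+\varrho x\,\mathsf b(\lambda)\big).$$

Suppose $\omega$ is not an eigenvalue of $\mathsf a(1)$ or $\mathsf a(\lambda)$, and that
$$(1-\theta)T_1(\omega)+\theta T_\lambda(\omega)=1 . \tag{16}$$
Then $u=(1-\theta)(\omega I-\mathsf a(1))^{-1}\mathsf b(1)$ and $v=\varrho(\omega I-\mathsf a(\lambda))^{-1}\mathsf b(\lambda)$ have $x=1$. They form an eigenvector of $\mathsf M$ with eigenvalue $\omega$.

For $\omega\ne1$ near $1$, equation (16) is equivalent to
$$\frac{1-T_1(\omega)}{T_\lambda(\omega)-1}=\frac\theta{1-\theta}.$$
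The left side is a real rational function. It is not identically zero, because $T_1(\infty)=0$. By exactness, it equals $k(\omega-1)^j$ plus higher-order terms, with $k\ne0$ real and $j\ge2$. So, as $\delta\to0$, there is a solution $\omega=1+y+o(|y|)$ for each $j$-th root $y$ of $\theta/(k(1-\theta))$.

If $j\ge3$, one of these roots has $\operatorname{Re}y\ge|y|/2$. If $j=2$, Lemma 5.3 keeps the argument of $y^2$ away from $\pi$, so again one root has real part at least a fixed multiple of $|y|$. For small $\delta$, this solution has $|\omega|>1$ and avoids the finitely many excluded eigenvalues. Fix such a $\delta$.

Split a state as $\psi=\psi_++\psi_-$ along the spectral subspaces of $\mathsf M$ for moduli greater than one and at most one. There are norms on these subspaces and numbers $1<\rho_-<\rho_+$ with
$$\|\mathsf M\psi_+\|\ge\rho_+\|\psi_+\|,\qquad \|\mathsf M\psi_-\|\le\rho_-\|\psi_-\| .$$
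For large $\Gamma$, the error in a round is at most $\frac12(\rho_+-\rho_-)(\|\psi_+\|+\|\psi_-\|)$ in the sum of these norms. Each round then multiplies a positive value of $\|\psi_+\|-\|\psi_-\|$ by at least $(\rho_++\rho_-)/2>1$. Any nonzero multiple of the eigenvector above is a suitable initial state. ∎

## References

- S. A. Alghunaim, H. Cai and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
- H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 2014.
- P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.
- J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Trans. Automat. Control*, 2012.
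- L. Guo, X. Shi, W. Xu and J. Cao. Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration. arXiv:2602.16148, 2026.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- A. Koloskova, T. Lin and S. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.
- Z. Li, W. Shi and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*, 2019.
- J. Liang, Y. Peng and Z. Zhang. Gradient tracking for high dimensional federated optimization. arXiv:2312.05590, 2023.
- Y. Liu, T. Lin, A. Koloskova and S. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.
- Yu. I. Lyubich and L. N. Vaserstein. Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs. *Geom. Dedicata*, 1993.
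- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- A. Nedić, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.
- J. Qiu, Z. Zeng, L. Mei and J. Zhang. A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838, 2026.
- B. Van Scoy and L. Lessard. A universal decomposition for distributed optimization algorithms. *IEEE Control Syst. Lett.*, 2022.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
- J. Xu, Y. Tian, Y. Sun and G. Scutari. Distributed algorithms for composite optimization: Unified framework and convergence analysis. *IEEE Trans. Signal Process.*, 2021.
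- H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. *ICML*, 2021.
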